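# Exactness of semidefinite and cycle relaxations for selection of rotamers, with a finite ceiling on clash energies

Claude

*Autonomous unpublished manuscript*

**Key Words:** Side Chain Positioning, Semidefinite Programming, Cycle Inequalities, Exact Penalties, Valued Constraint Satisfaction.

## Abstract

Convex relaxations of the side chain positioning problem are often exact. We determine the finite libraries of energy tables, with infinite (clash) entries allowed, for which the basic semidefinite programming (SDP) relaxation is exact on every instance. They are the libraries that satisfy the bounded width condition. Hence the basic SDP is exact for a library whenever any fixed level of the Lasserre hierarchy is. The same holds for the linear relaxation with cycle inequalities.

For these libraries, both relaxations remain exact when clashes are replaced by an explicit finite ceiling of polynomial bit length. If arbitrary self energies are allowed, then every finite library either gives an NP-hard problem or is solved exactly by the strictly feasible, facially reduced SDP with this ceiling. The results hold for tables of any arity, i.e., for general-valued constraint satisfaction problems.

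## 1 Introduction

*Side chain positioning* (SCP) asks for one rotamer at each residue of a fixed backbone, chosen to minimize the total energy. The problem is NP-hard, yet its relaxations perform remarkably well. Burkowski, Cheung and Wolkowicz [4] applied facial reduction to the SDP relaxation of Chazelle et al. [6] and capped the enormous energies of clashing rotamers at a finite *ceiling*. This closed the gap, to numerical accuracy, on all 26 of their test proteins; see also [5]. Linear programs with cycle inequalities behave similarly [12, 13].

We ask for which families of energies this behaviour is guaranteed, and whether a larger relaxation would guarantee it for more families. We show that these two small relaxations already handle every finite family that a fixed level of the Lasserre hierarchy handles. We also show that a sufficiently high finite ceiling loses nothing. This matters because imposing clashes as equations can destroy the Slater constraint qualification (SCQ) that the facial reduction in [4] restores.

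### 1.1 Problem definition

Let $D$ be a set of $m\ge2$ rotamer labels. A *table* is a function $\gamma:D^r\to\mathbb Q\cup\{\infty\}$, and its infinite entries are *clashes*. A *library* $\Gamma$ is a finite set of tables.

An *instance over* $\Gamma$ has residues $1,\dots,p$ and finitely many *terms* $e$. Each term has a nonempty set $\sigma(e)$ of residues and an energy $E_e:D^{\sigma(e)}\to\mathbb Q\cup\{\infty\}$. This energy is a positive rational multiple of a table in $\Gamma$, with residues (possibly repeated) substituted for its arguments. Every residue occurs in some term. The problem is

$$val_{IQP}=\min_{x\in D^p}\ \sum_e E_e(x|_{\sigma(e)}).\tag{1.1}$$

SCP is the case of unary tables (self energies) and binary tables (pair energies). In general, (1.1) is the *general-valued constraint satisfaction problem*.

#### 1.1.1 Known exactness results

The libraries solved by the basic linear programming (LP) relaxation are characterized in [9]. Without clashes, every other library is NP-hard [14]. With clashes, the basic LP fails on some easy libraries; see Section 6.1.

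The closest results are due to Thapper and Živný. They show that the *bounded width condition* characterizes exactness of the third Sherali–Adams level [15], and that without it a linear number of Lasserre levels is needed [16]. Their positive result uses distributions on all triples of residues, which our relaxations do not have. Kolmogorov et al. [8] use the basic LP, but only after a feasibility oracle has deleted every label that lies in no clash-free conformation. For pure feasibility problems, where all entries are $0$ or $\infty$, exactness of the basic SDP under the bounded width condition is due to Barto and Kozik [2].

Our contribution is to prove sufficiency, for both relaxations, when clashes and finite energies occur together, and to obtain an exact finite ceiling.

#### 1.1.2 Sources of the method

Our *coherent* solutions are a weighted variant of the weak Prague instances of [2]. Iterating operations on probability distributions goes back to [11], and Lemma 3.1 is a fixed point form of the correlation decay in [3]. We use the tensorization of maximal correlation from [17]. Star products and the coordinate-by-coordinate argument in Lemma 3.3 follow ideas in [1, 2]. We prove everything that we need from these sources, so the sufficiency proof relies only on Brouwer's fixed point theorem.

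### 1.2 Outline

Section 2 gives the relaxations and the main results. Section 3 studies stationary distributions. These are used in Section 4 to show that a coherent fractional solution never has lower energy than the best conformation. Section 5 derives the ceiling and completes the proofs. Examples and concluding remarks follow in Sections 6 and 7.

### 1.3 Preliminaries

Operations $f:D^n\to D$ act on tuples coordinatewise. A probability distribution $\omega$ on $n$-ary operations is a *fractional polymorphism* of $\Gamma$ if

$$\sum_{f\in\operatorname{supp}\omega}\omega(f)\,\gamma\big(f(t^1,\dots,t^n)\big)\le\frac1n\sum_{j=1}^n\gamma(t^j)\tag{1.2}$$

for all $\gamma\in\Gamma$ and all tuples $t^1,\dots,t^n$. In particular, each $f\in\operatorname{supp}\omega$ maps tuples of finite energy to tuples of finite energy. Submodularity is the case $\omega(\min)=\omega(\max)=\frac12$.

An operation $w$ is a *weak near-unanimity* (WNU) operation if

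$$w(b,a,\dots,a)=w(a,b,a,\dots,a)=\dots=w(a,\dots,a,b),\qquad\forall a,b.$$

It is *idempotent* if $w(a,\dots,a)=a$ for all $a$. The library satisfies the *bounded width condition* (BWC) if, for each $n\ge3$, some $n$-ary fractional polymorphism has a WNU operation, not necessarily idempotent, in its support.

We quote two negative results.

**Theorem 1.1** (Thapper and Živný). *Suppose that the library $\Gamma$ violates BWC.*

1. *No fixed level of the Lasserre hierarchy has value $val_{IQP}$ on all instances over $\Gamma$* [16, Theorem 2].
2. *If $\Gamma$ contains all $\{0,1\}$-valued unary tables, then* (1.1) *is NP-hard* [15, Section 3.4]; *see also* [10].

## 2 Model Formulation

After adding constants to the terms, we assume that all finite entries of the $E_e$ lie in $[0,R]$, where $R\ge1$. Let $N=\sum_e m^{|\sigma(e)|}$ be the total number of entries. Then $N\ge mp$, and a finite $val_{IQP}$ is at most $NR$.

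### 2.1 The SDP relaxation

A *local solution* $\mu=(\mu_e)$ consists of a probability distribution $\mu_e$ on $D^{\sigma(e)}$ for each term, such that the marginal $\mu_i$ at residue $i$ is the same in all terms containing $i$. The local solutions form a polytope $\mathcal L\subseteq\mathbb R^N$, the feasible set of the basic LP.

For a ceiling $M\le\infty$, let $E^M(\mu)$ be the sum $\sum_{e,t}\mu_e(t)E_e(t)$ with every clash replaced by $M$, where $0\cdot\infty=0$. We write $E(\mu)=E^\infty(\mu)$ and call $\mu$ *clash-free* if $E(\mu)<\infty$. The basic SDP relaxation is

$$\text{SDP}(M)\qquad\begin{array}{ll}\min&E^M(\mu)\\ \text{s.t.}&\mu\in\mathcal L,\quad \|v_0\|=1,\quad \sum_{a\in D}v_{ia}=v_0\quad\forall i,\\ &\langle v_{ia},v_{jb}\rangle=\mu_e(t_i=a,\ t_j=b)\quad\forall e,\ \forall i,j\in\sigma(e),\ \forall a,b\in D.\end{array}$$

Let $Y$ be the Gram matrix of the vectors $v_0,v_{ia}$. For SCP, the equations $\sum_av_{ia}=v_0$ say that $Y=WXW^T$ in the notation of [4]. The case $i=j$ gives the gangster and arrow constraints, and the $\mu_e$ are blocks of $Y$.

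Thus, for finite $M$, SDP$(M)$ is the facially reduced program [4, (4.1)], with nonnegativity imposed on the blocks of interacting residues. It satisfies SCQ by [4, Proposition 4.9]. Imposing nonnegativity on all blocks gives the relaxation in [6], and preserves exactness.

### 2.2 Cycle inequalities

A *walk* is a sequence $i_0,e_1,i_1,\dots,e_l,i_l$, where $i_{k-1}$ and $i_k$ are distinct residues in $\sigma(e_k)$. A *marking* assigns a set $A_k\subseteq D$ to each position $k$. For $\mu\in\mathcal L$, define

$$\delta_k(\mu)=\mu_{e_k}\{t:\ \text{exactly one of } t_{i_{k-1}}\in A_{k-1},\ t_{i_k}\in A_k\text{ holds}\}.$$

A *cycle* is a marked walk with $(i_l,A_l)=(i_0,A_0)$. Every conformation satisfies the *cycle inequalities* $\delta_l\le\sum_{k<l}\delta_k$. For pairwise problems these are implied by the cycle inequalities of [13]. Let CYC$(M)$ be the LP that minimizes $E^M$ over $\mathcal L$ subject to these inequalities.

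In SDP$(M)$, the number $\delta_k$ is the squared distance between $\sum_{a\in A_{k-1}}v_{i_{k-1}a}$ and $\sum_{a\in A_k}v_{i_ka}$. By the triangle and Cauchy–Schwarz inequalities, the feasible points of *both* relaxations satisfy

$$\delta_l(\mu)\le l\sum_{k<l}\delta_k(\mu)\qquad\text{for every cycle.}\tag{2.1}$$

### 2.3 Main results

We call a relaxation *exact* on an instance if its value equals $val_{IQP}$ when this is finite, and exceeds $NR$ when $val_{IQP}=\infty$. Set

$$M_0=R\,(5N)^{(N+1)^2}.$$

This ceiling depends on the instance only through $N$ and $R$, and $\log M_0=O(N^2\log N+\log R)$.

**Theorem 2.1.** *For a library $\Gamma$, with tables of any arity, the following are equivalent.*

1. *$\Gamma$ satisfies BWC.*
2. *SDP$(M)$ is exact for all instances over $\Gamma$ and all $M\in[M_0,\infty]$.*
3. *CYC$(M)$ is exact for all instances over $\Gamma$ and all $M\in[M_0,\infty]$.*
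4. *Some fixed level of the Lasserre hierarchy has value $val_{IQP}$ on all instances over $\Gamma$.*

*The equivalence also holds with only $M=\infty$ in Items 2 and 3.*

In SCP the self energies depend on the backbone, so it is natural to leave them unrestricted.

**Corollary 2.2.** *Fix a library $\Gamma$, and allow in addition arbitrary rational self energies. Then either* (1.1) *is NP-hard, or the following hold for all instances and all $M\in[M_0,\infty]$.*

1. *SDP$(M)$ and CYC$(M)$ are exact.*
2. *If $val_{IQP}<\infty$ and the optimal conformation is unique, then SDP$(M)$ has a unique optimal matrix $Y$, and $Y$ has rank one.*

## 3 Stationary Distributions

Fix a common multiple $n\ge3$ of $1,\dots,m$. Throughout this section, $\mathcal F$ is a set of idempotent $n$-ary operations on $D$ that contains a WNU operation $w$.

### 3.1 Algebras and star products

A subset of a power of $D$ is *closed* if every $f\in\mathcal F$ preserves it. A *homomorphism* is a map that commutes with every $f\in\mathcal F$. An *algebra* is a nonempty closed subset of a finite power of $D$, or a homomorphic image of one.

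Products and nonempty closed subsets of algebras are algebras. Idempotence and the WNU identities hold in every algebra. By idempotence, the fibres of a homomorphism are closed.

An algebra is *simple* if it has at least two elements and every homomorphism defined on it is injective or constant. Every algebra with at least two elements maps onto a simple one.

The *star product* of two operations is

$$(f*f')(x_{11},\dots,x_{kk'})=f\big(f'(x_{11},\dots,x_{1k'}),\dots,f'(x_{k1},\dots,x_{kk'})\big).$$

Let $g$ be the star product of all members of $\mathcal F$, in some order. By idempotence, each $f\in\mathcal F$ is obtained from $g$ by identifying variables.

For a distribution $\lambda$ on an algebra, let $f(\lambda)$ be the distribution of $f$ applied to independent samples from $\lambda$. Then $(f*f')(\lambda)=f(f'(\lambda))$. We call $\lambda$, or a random variable with this distribution, *stationary* if $g(\lambda)=\lambda$. The support of a stationary distribution is preserved by $g$, and hence is closed. Homomorphic images of stationary variables are stationary.

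### 3.2 Independence

**Lemma 3.1.** *Let $(U,Z)$ be stationary, and suppose that the support $S$ of $Z$ is simple. Then $Z$ is either a function of $U$ or independent of $U$. In the first case, the function is a homomorphism on the support of $U$.*

*Proof.* The support of $(U,Z)$ is closed, which gives the last claim. View this support as a bipartite graph. Having a common neighbour is a reflexive, symmetric and closed relation on $S$. Its transitive closure is a closed equivalence relation, and so is the kernel of a homomorphism. Since $S$ is simple, either $Z$ is a function of $U$ or the graph is connected. Assume the latter.

Let $P\varphi=\mathbb E[\varphi(Z)\mid U]$, and let $\rho$ be the $L^2$ norm of $P$ on functions of mean zero. Connectedness gives $\rho<1$. We must show that $\rho=0$. Suppose not, and let $\varphi$ be an eigenfunction of $P^*P$ with eigenvalue $\rho^2$.

Let $k$ be the arity of $g$, take $k$ independent copies of $(U,Z)$, and put $\psi=\varphi(g(Z_1,\dots,Z_k))$. By stationarity, $\psi$ has mean zero and

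$$\|P^{\otimes k}\psi\|\ge\big\|\mathbb E[\psi\mid g(U_1,\dots,U_k)]\big\|=\|P\varphi\|=\rho\|\psi\|.$$

Expand $\psi$ in products of eigenfunctions of $P^*P$. A product with one nonconstant factor has eigenvalue at most $\rho^2$. A product with two or more has eigenvalue at most $\rho^4<\rho^2$, and so cannot occur. Therefore $\varphi\circ g$ is a sum of functions of one variable on $S^k$. After identifying variables, so is $\varphi\circ w$.

The WNU identities and idempotence now give

$$\varphi(w(b,a,\dots,a))=\varphi(a)+\tfrac1n\big(\varphi(b)-\varphi(a)\big).$$

This is impossible when $\varphi(b)-\varphi(a)$ is the least positive difference of values of $\varphi$. □

The next lemma excludes dependencies of parity type. It is the only place where the divisibility of $n$ is used.

**Lemma 3.2.** *Let $(U,V,Z)$ be stationary, and suppose that the support $S$ of $Z$ is simple, with $|S|\le m$. If $Z$ is independent of $U$ and independent of $V$, then $Z$ is independent of $(U,V)$.*

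*Proof.* Let $\nu$ be the distribution of $Z$. Call a closed set $T\subseteq A\times B\times S$ *bad* if

- on $T$, the third coordinate is a function of the first two; and
- $T$ carries a random triple $(U,V,Z)$ in which $Z\sim\nu$ is independent of $U$ and independent of $V$.

By Lemma 3.1, it suffices to show that no bad set exists. Suppose that one does, and choose the algebras $A,B$ with $|A|+|B|$ minimal.

The distributions in the second condition form a compact convex set, which $\lambda\mapsto g(\lambda)$ maps to itself. By Brouwer's theorem we may take $(U,V,Z)$ stationary. We replace $T$ by its support. By minimality, $U$ and $V$ have supports $A$ and $B$. Also $|A|\ge2$, for otherwise $Z$ would be both a function of $V$ and independent of $V$.

Let $q$ map $A$ onto a simple algebra $Q$. Suppose that $q(U)$ is independent of $(V,Z)$, or that it is a function of $V$. In either case, conditioning on a value of $q(U)$ preserves the distribution of $Z$ and both independence properties. It replaces $A$ by a smaller closed set, contrary to minimality. So, by Lemma 3.1, $q(U)$ is a function of $(V,Z)$ and is independent of $V$.

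If $Z$ were independent of $(q(U),V)$, then $(q(U),V,Z)$ would have support $Q\times B\times S$. This is impossible, since $q(U)$ is a function of $(V,Z)$. Hence $Z$ is a function of $(q(U),V)$, and minimality forces $q$ to be injective.

Thus $U$ is a function of $(V,Z)$ and is independent of $V$. By symmetry, $V$ is a function of $(U,Z)$. It follows that $T$ is the graph of a homomorphism $L:A\times B\to S$ that is bijective in each argument.

Fix $a_0\in A$ and $b_0\in B$. The maps $\alpha=L(\cdot,b_0)$ and $\beta=L(a_0,\cdot)$ are isomorphisms onto $S$. Define

$$x+y=L(\alpha^{-1}x,\beta^{-1}y).$$

This operation is cancellative, has the neutral element $0=L(a_0,b_0)$, and commutes with $w$.

Put $d(x)=w(x,0,\dots,0)$. A tuple $(x_1,\dots,x_n)$ is the sum of the $n$ tuples having $x_j$ in position $j$ and $0$ elsewhere. So the WNU identities give

$$w(x_1,\dots,x_n)=d(x_1)+\dots+d(x_n),$$

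*in any order and with any bracketing*. By idempotence, $d$ is injective and hence bijective. Since $n\ge3$ and $d(0)=0$, the operation $+$ is commutative and associative. Thus $S$ is an abelian group whose order divides $n$. But then $x=w(x,\dots,x)=n\,d(x)=0$ for all $x\in S$, a contradiction. □

### 3.3 Extending an identity from one fibre

**Lemma 3.3.** *Let $(U,V,Z)$ have closed support $T$. Suppose that each of $U,V,Z$ is stationary, that the support $S$ of $Z$ is simple with $|S|\le m$, and that $Z$ is independent of $U$ and independent of $V$. Fix $s\in S$. If two functions satisfy $\varphi(a)=\psi(b)$ whenever $(a,b,s)\in T$, then $\varphi(a)=\psi(b)$ for all $(a,b,z)\in T$.*

*Proof.* We first construct an operation $G$ that remains surjective on $S$ when any one argument is fixed to any value.

For a position $j$ of $g$ and a set $\emptyset\ne C\subsetneq S$, the set $\{g(z_1,z_2,\dots):z_j\in C\}$ contains $C$, by idempotence. Suppose that it equals $C$. For independent copies of $Z$, the event $\{Z_j\in C\}$ is then contained in $\{g(Z_1,Z_2,\dots)\in C\}$. By stationarity the two events coincide. After identifying variables, the value of $w$ lies in $C$ exactly when one particular argument does. This contradicts the WNU identities.

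So each such set $C$ grows strictly at every position. Therefore the star product $G$ of $|S|$ copies of $g$ has the required property.

Next, consider the distributions on $T$ with the given marginals for $(U,Z)$ and $(V,Z)$. These marginals are stationary, so Brouwer's theorem gives a stationary distribution in this set. By Lemma 3.2, its support has the form $H\times S\subseteq T$. Here $H$ is closed and projects onto the supports of $U$ and $V$.

Let $(a,b,z)\in T$, and choose $(a,b'),(a',b)\in H$. With $k$ the arity of $G$, define for $0\le j\le k$

$$a_j=G(\underbrace{a,\dots,a}_{j},a',\dots,a'),\qquad b_j=G(\underbrace{b',\dots,b'}_{j},b,\dots,b).$$

Then $(a_j,b_j)\in H$, and so $(a_j,b_j,s)\in T$. For $j\ge1$, apply $G$ to the triples

$$(a,b',z_1),\dots,(a,b',z_{j-1}),\ (a,b,z),\ (a',b,z_{j+1}),\dots,(a',b,z_k).$$

They lie in $T$ for all choices of the $z_i$, and we can choose the $z_i$ so that the third coordinate of the result is $s$. Hence $(a_j,b_{j-1},s)\in T$. Therefore

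$$\psi(b)=\psi(b_0)=\varphi(a_1)=\psi(b_1)=\dots=\varphi(a_k)=\varphi(a).\qquad\square$$

## 4 Coherent Local Solutions

**Definition 4.1.** *Step $k$ of a marked walk is* tied *for $\mu$ if $\delta_k(\mu)=0$. A marked walk is* tied *if all its steps are. A local solution is* coherent *if no cycle has exactly one untied step.*

Coherence depends only on the support of $\mu$, and it follows from (2.1). The main result of this section is that $E(\mu)\ge val_{IQP}$ for every coherent $\mu$, under the following hypothesis on the instance.

**(H)** *For some common multiple $n\ge3$ of $1,\dots,m$, the energies $E_e$ have a common $n$-ary fractional polymorphism $\omega$ with a WNU operation in its support.*

Every instance over a library with BWC satisfies (H).

### 4.1 Operations preserve coherence

The *random path* of $\mu$ along a walk is defined as follows. Draw $t^1\sim\mu_{e_1}$, and then draw each $t^{k+1}\sim\mu_{e_{k+1}}$ conditioned to agree with $t^k$ at $i_k$. Let $X_k$ be the resulting label at position $k$.

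**Lemma 4.2.**

1. *If $1_A(X_0)=1_B(X_l)$ almost surely, then the walk has a tied marking with $A_0=A$ and $A_l=B$.*
2. *If $\mu$ is coherent and a tied walk leads from $(i,A)$ to $(i,B)$, then $\mu_i(A\triangle B)=0$.*

*Proof.* Given $X_k$, the labels $X_0$ and $X_l$ are independent. So the common value of the two indicators is a function of $X_k$, and this function defines $A_k$.

For Item 2, a walk of length zero is trivial. Otherwise, replace the last mark by $A$. The last step of the resulting cycle is tied by coherence. Thus $A$ and $B$ are both tied to $A_{l-1}$ through $e_l$. □

For any operation $f$ on $D$, the family $f(\mu)=(f(\mu_e))_e$ is a local solution. Limits of coherent solutions need not be coherent, so we need an estimate that is uniform in $f$.

**Lemma 4.3.** *If $\mu$ is coherent, then so is every point in the closed convex hull of $\{f(\mu): f\text{ an operation on }D\text{ of any arity}\}$.*

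*Proof.* Fix a cycle. Let $(X,X')$ be the end labels of the random path along its first $l-1$ steps. Let $(U,U')$ be the labels of $i_0,i_{l-1}$ under $\mu_{e_l}$. The two pairs have the same marginals.

Let $c(X)=c'(X')$ denote the connected component of $(X,X')$ in its bipartite support graph. Lemma 4.2(1), applied to each component, and coherence give $c(U)=c'(U')$ almost surely.

Conditional expectation from $L^2(X')$ to $L^2(X)$ acts as the identity on functions of the component. It maps their orthogonal complement into the corresponding orthogonal complement, with norm $\rho<1$. Its $r$-fold tensor power therefore has norm at most $\rho$ on the orthogonal complement of the functions of the $r$ components.

Write $\mathbf X,\mathbf X',\mathbf U,\mathbf U'$ for $r$ independent copies. Given $\varphi,\psi:D^r\to\mathbb R$, write $\varphi=\varphi_0+\varphi_1$ and $\psi=\psi_0+\psi_1$, where $\varphi_0,\psi_0$ are the conditional expectations given the $r$ components. Then

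$$\begin{aligned}\mathbb E\big(\varphi(\mathbf X)-\psi(\mathbf X')\big)^2&\ge\|\varphi_0-\psi_0\|^2+(1-\rho)\big(\|\varphi_1\|^2+\|\psi_1\|^2\big),\\ \mathbb E\big(\varphi(\mathbf U)-\psi(\mathbf U')\big)^2&\le\|\varphi_0-\psi_0\|^2+2\big(\|\varphi_1\|^2+\|\psi_1\|^2\big).\end{aligned}$$

For $f$ of arity $r$, take $\varphi=1_{A_0}\circ f$ and $\psi=1_{A_{l-1}}\circ f$. A union bound along the path yields

$$\delta_l(f(\mu))\le\frac2{1-\rho}\sum_{k<l}\delta_k(f(\mu)).$$

This inequality is linear in the local solution, and $\rho$ does not depend on $f$. It therefore holds on the closed convex hull. As the cycle was arbitrary, every point of the hull is coherent. □

### 4.2 Splitting a stationary solution

**Lemma 4.4.** *Let $\mathcal F$ be as in Section 3. Suppose that $\mu$ is coherent, that every $\mu_e$ is stationary, and that the marginal $\mu_r$ at some residue $r$ is not a point mass. Then $\mu$ is a convex combination, with positive weights, of coherent local solutions $\mu^s$ whose marginals have closed supports and satisfy $\operatorname{supp}\mu^s_r\subsetneq\operatorname{supp}\mu_r$.*

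*Proof.* Let $J_i=\operatorname{supp}\mu_i$. Choose a homomorphism $h_r$ from $J_r$ onto a simple algebra $S$, and let $\nu$ be the image of $\mu_r$. Note that $|S|\le m$.

Starting from $(r,h_r)$, generate pairs by the following rule. If $(i,h)$ has been generated, $i\ne j$ lie in $\sigma(e)$, and a homomorphism $h':J_j\to S$ satisfies $h(t_i)=h'(t_j)$ on $\operatorname{supp}\mu_e$, then generate $(j,h')$. Call the residues reached in this way *active*.

The fibres over $s\in S$ of any two generated maps are joined by a tied walk. By Lemma 4.2(2), each active residue $j$ carries just one map $h_j$. By coherence, $h_i(t_i)=h_j(t_j)$ on $\operatorname{supp}\mu_e$ whenever $i,j\in\sigma(e)$ are active.

Call a term *active* if it contains an active residue, and denote this common value by $h_e(t)$. It has distribution $\nu$. If $j\in\sigma(e)$ is inactive, then $h_e(t)$ is independent of $t_j$, by Lemma 3.1.

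Define $\mu^s_e=\mu_e(\,\cdot\mid h_e=s)$ for active terms, and $\mu_e^s=\mu_e$ for the others. The marginal at $j$ is $\mu_j(\,\cdot\mid h_j=s)$ if $j$ is active, and is $\mu_j$ otherwise. Thus $\mu^s\in\mathcal L$ and $\mu=\sum_s\nu(s)\mu^s$. The claims about supports follow.

It remains to show that $\mu^s$ is coherent. Take a cycle whose first $l-1$ steps are tied for $\mu^s$. We claim that these steps have a marking that is tied for $\mu$ and agrees with the given marking up to $\mu^s$-null sets. Given the claim, coherence of $\mu$ ties the last step for the new marking. That step is then tied for $\mu^s$, with either marking, as required.

If all of $i_0,\dots,i_{l-1}$ are active, then the marks $A_k\cap h_{i_k}^{-1}(s)$ prove the claim.

Otherwise, choose a position $k\le l-1$ with $i_k$ inactive. Follow the marked walk from position $k$ back to $0$, then forward to $l-1$, and then back to $k$. This longer walk is tied for $\mu^s$. Cut it at every inactive residue. Each piece has inactive ends and only active interior residues. A piece that consists of one inactive term is already tied for $\mu$.

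In any other piece, all terms are active, and the maps $h_e$ take one common value $Z$ along the random path of $\mu$. Let $U,V$ be the end labels of this path. We check the hypotheses of Lemma 3.3.

- Each of $U,V,Z$ is stationary.
- $Z$ is independent of $U$ and independent of $V$, because the ends are inactive.
- The possible paths are the sequences in $\prod\operatorname{supp}\mu_e$ whose consecutive members agree at the connecting residue. They form a closed set, so the support of $(U,V,Z)$ is closed.
- The possible paths with $Z=s$ are exactly the possible paths of $\mu^s$. On these, the indicators of the two end marks agree.

By Lemma 3.3, the two indicators agree on all paths of $\mu$. By Lemma 4.2(1), the piece has a marking that is tied for $\mu$ and has the same end marks.

Joining the pieces gives a marking of the longer walk that is tied for $\mu$, and hence for $\mu^s$. It starts with the original mark. A tied step determines the next mark up to a null set, so the two markings agree at every position up to $\mu^s$-null sets. The portion from position $0$ to position $l-1$ proves the claim. □

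### 4.3 The energy of a coherent solution

**Theorem 4.5.** *If* (H) *holds, then $E(\mu)\ge val_{IQP}$ for every coherent local solution $\mu$.*

*Proof.* We may assume that $\mu$ is clash-free.

*The idempotent case.* Suppose first that all members of $\mathcal F=\operatorname{supp}\omega$ are idempotent. Let $J_i$ be the smallest closed set containing $\operatorname{supp}\mu_i$. We use induction on $\sum_i|J_i|$.

Let $K$ be the closed convex hull of the points $f(\mu)$, where $f$ ranges over the identity and all compositions of members of $\mathcal F$. Every point of $K$ is clash-free and has its marginals supported in the sets $J_i$. By Lemma 4.3, it is coherent.

Each $f\in\mathcal F$ maps $K$ into itself. This follows by continuity from

$$f\Big(\sum_jc_jf_j(\mu)\Big)=\sum_{j_1,\dots,j_n}c_{j_1}\cdots c_{j_n}\,\big[f(f_{j_1},\dots,f_{j_n})\big](\mu),$$

where the inner operations act on disjoint sets of variables.

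Let $K^*$ be the compact convex set of minimizers of $E$ on $K$. For $\lambda\in K^*$, inequality (1.2) gives

$$\sum_f\omega(f)E(f(\lambda))\le E(\lambda).$$

Hence $f(\lambda)\in K^*$ for every $f\in\mathcal F$, and so $g$ maps $K^*$ into itself. By Brouwer's theorem there is a coherent $\lambda\in K^*$ with $g(\lambda)=\lambda$ and $E(\lambda)\le E(\mu)$.

If all marginals of $\lambda$ are point masses, then $\lambda$ is a conformation and we are done. This covers the base of the induction. Otherwise, Lemma 4.4 writes $\lambda$ as a convex combination of solutions to which the induction hypothesis applies. Therefore $E(\lambda)\ge val_{IQP}$.

*The general case.* We pass to a core; see [15] for this standard reduction. Let $\mathcal U$ be the set of maps $D\to D$ that occur in the supports of unary fractional polymorphisms. It contains the identity and is closed under composition. By averaging, a single fractional polymorphism $\omega_1$ has support $\mathcal U$.

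Let $\mathcal U_0$ consist of the members of $\mathcal U$ with smallest image size. A composition that has a factor in $\mathcal U_0$ lies in $\mathcal U_0$. So a limit point $\tau$ of the composition powers of $\omega_1$ is a fractional polymorphism supported on $\mathcal U_0$.

We claim that

$$E_e(u'u\,t)=E_e(u\,t)\qquad\text{for }u'\in\mathcal U,\ u\in\mathcal U_0,\ E_e(t)<\infty.\tag{4.1}$$

Indeed, $uu'$ permutes the image of $u$, so some positive power of it fixes this image pointwise. Hence every point of the orbit $\mathcal Uut$ is mapped to every other point of it by a member of $\mathcal U$. Applying (1.2) for $\omega_1$ at a minimizer of $E_e$ on the orbit proves (4.1).

Fix $u_*\in\mathcal U_0$, with image $D'$. For $f\in\operatorname{supp}\omega$ and $u\in\mathcal U_0$, the map $a\mapsto u_*uf(a,\dots,a)$ belongs to $\mathcal U$ and permutes $D'$. Let $\pi$ be a power of this map that inverts it on $D'$. Then $f'=\pi u_*uf$ is an idempotent operation on $D'$, and it is WNU if $f$ is.

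By (4.1), drawing $f\sim\omega$ and $u\sim\tau$ independently makes the distribution of $f'$ a fractional polymorphism of the energies restricted to $D'$. So the idempotent case applies to the restricted instance, whose optimal value is at least $val_{IQP}$.

Finally, (4.1) and (1.2) for $\tau$ give some $u\in\mathcal U_0$ with $E(u_*u(\mu))\le E(\mu)$. The solution $u_*u(\mu)$ uses only labels in $D'$, and it is coherent by Lemma 4.3. The result follows. □

## 5 Exactness with a Finite Ceiling

Theorem 4.5 and (2.1) already show that SDP$(\infty)$ and CYC$(\infty)$ are exact under (H). With a finite ceiling, a solution may put a small mass $\varepsilon$ on clashes. We show that the energy it can gain is at most linear in $\varepsilon$.

### 5.1 A sequence of polyhedral faces

**Theorem 5.1.** *Suppose that* (H) *holds, that $M\in[M_0,\infty]$, and that $\mu\in\mathcal L$ satisfies* (2.1).

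1. *If $val_{IQP}<\infty$, then $E^M(\mu)\ge val_{IQP}$, and the inequality is strict unless $\mu$ is clash-free.*
2. *If $val_{IQP}=\infty$, then $E^M(\mu)>NR$.*

*Proof.* We construct decreasing sets $C_0,C_1,\dots$ of entries $(e,t)$. Let $C_0$ be the set of finite entries. Given $C_r$, let $F_r$ be the face of $\mathcal L$ formed by the solutions supported in $C_r$. Stop if $F_r$ is empty. Otherwise its relative interior points have a common support $\hat C_r$. Stop if these points are coherent.

If they are not, take a shortest cycle that has exactly one untied step for them, and make this step the last. The pairs $(i_k,A_k)$ with $0\le k<l$ are distinct, so $l\le p2^m\le2^N$. Let $C_{r+1}$ be $\hat C_r$ with the entries counted by $\delta_l$ removed. At least one entry is removed, so the construction stops at some $r\le N$.

Let $\varepsilon_r$ be the total mass of $\mu$ outside $C_r$, and put $\varepsilon=\varepsilon_0$. Fix a representation of $\mu$ as a convex combination of vertices of $\mathcal L$. Let $\theta_r$ be the total weight of the vertices outside $F_r$.

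The polytope $\mathcal L$ is defined by nonnegativity and by equations with data in $\{0,\pm1\}$. By Cramer's rule, every nonzero coordinate of a vertex is at least $N^{-N}$. Hence

$$\theta_r\le N^N\varepsilon_r.$$

The mass of $\mu$ outside $\hat C_r$ is at most $N\theta_r$. On the chosen cycle, $\delta_k$ vanishes on $F_r$ for $k<l$, so $\delta_k(\mu)\le\theta_r$. By (2.1), $\delta_l(\mu)\le l^2\theta_r\le4^N\theta_r$. Therefore

$$\varepsilon_{r+1}\le(N+4^N)\,\theta_r\le(5N)^N\varepsilon_r.$$

Let $F$ and $\theta$ be the face and the weight at the last stage. We obtain

$$NR\,\theta\le M_1\varepsilon,\qquad\text{where } M_1=RN^{N+1}(5N)^{N^2}<M_0.\tag{5.1}$$

By Theorem 4.5 and continuity, $E\ge val_{IQP}$ on $F$.

Suppose that $val_{IQP}<\infty$. Since the finite entries are nonnegative,

$$E^M(\mu)\ge(1-\theta)\,val_{IQP}+M\varepsilon\ge val_{IQP}+(M-M_1)\varepsilon.$$

This proves Item 1. If $val_{IQP}=\infty$, then $F$ is empty, because its points are clash-free. So $\theta=1$, and (5.1) gives $\varepsilon>0$ and $E^M(\mu)\ge M\varepsilon>NR$. □

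**Remark 5.2.** *The construction of $F$ uses only the positions of the clashes. By* (5.1), *every clash-free conformation lies in $F$. So, under* (H), *the basic LP restricted to $F$ is exact. In this sense, the semidefinite constraint is needed only to carry out a facial reduction of the polytope $\mathcal L$.*

### 5.2 Proofs of the main results

*Proof of Theorem 2.1.* BWC implies (H). Conformations are feasible for both relaxations, and all feasible points satisfy (2.1). So Theorem 5.1 shows that Item 1 implies Items 2 and 3.

Consider a Lasserre solution at a level that is at least three and at least the largest arity in $\Gamma$. Its distributions on the terms, together with its vectors for single residues, are feasible for SDP$(\infty)$. It also has consistent distributions on all triples of residues. These give the triangle inequality for probabilities of disagreement, and hence the cycle inequalities. Thus each of Items 2 and 3, even with only $M=\infty$, implies Item 4.

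Item 4 implies Item 1 by Theorem 1.1(1). □

*Proof of Corollary 2.2.* Add all $\{0,1\}$-valued unary tables to $\Gamma$. If the resulting library violates BWC, then the problem is NP-hard by Theorem 1.1(2).

Otherwise (H) holds for every instance, because a rational self energy is a constant plus a nonnegative combination of the added tables. Theorem 5.1 gives Item 1.

Let $x^*$ be the unique optimal conformation, and let $(\mu,Y)$ be optimal for SDP$(M)$. By Theorem 5.1, $\mu$ is clash-free. Raise the self energy of $x_i^*$ at each residue $i$ by a rational $\eta>0$, small enough that $x^*$ remains optimal. Theorem 4.5 for the new instance gives

$$val_{IQP}+\eta\sum_i\mu_i(x_i^*)\ge val_{IQP}+\eta p.$$

Hence $\mu_i(x_i^*)=1$ for all $i$. It follows that $v_{ia}=v_0$ for $a=x_i^*$, and $v_{ia}=0$ otherwise. So $Y$ is the rank one lift of $x^*$. □

## 6 Examples

### 6.1 The basic LP is not enough

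Let $D=\{0,1,*\}$. Take a pair table that is zero on $(0,1),(1,0),(*,*)$ and infinite elsewhere. Give $*$ self energy one, and the other labels self energy zero.

On a triangle, $val_{IQP}=3$. The basic LP has value zero, attained by uniform marginals on $\{0,1\}$.

To verify BWC, define ternary operations $f_1,f_2,f_3$. On three distinct labels, $f_j$ returns its $j$-th argument. On any reordering of $(a,a,b)$, the operations $f_1,f_2$ return $a$, and $f_3$ returns $b$. These operations commute with permutations of $D$, and their three outputs are a reordering of the inputs.

So applying a random $f_j$ to a random triple of distinct positions among $n$ is a fractional polymorphism. Its support contains the $n$-ary WNU operation $(x_1,\dots,x_n)\mapsto f_1(x_1,x_2,x_3)$.

### 6.2 The ceiling may have to be exponential

This example adapts the Horn gap construction of Guruswami and Zhou [7] to pair tables. Let $D=\{0,1\}^2$. Take residues with rotamers $z_k=(a_k,a_k')$ for $k=0,\dots,L$, and put $c_k=\max(a_k,a_k')$.

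Between $z_k$ and $z_{k+1}$, insert four residues of which only one bit is used. Let clashes enforce

$$c_k\ge b_1\ge b_2\ge b_3\ge b_4\ge a_{k+1}.$$

Insert a second such chain for $a_{k+1}'$. Declare $z_0\ne(0,0)$ a clash, and give $z_L=(0,0)$ self energy one. All other finite entries are zero. The coordinatewise maximum of any arity is a fractional polymorphism, so BWC holds. Clearly $val_{IQP}=1$.

We construct an SDP solution. Give $z_k$ two independent bits, each with odds $o_k$, where the odds of a probability $q$ are $q/(1-q)$. Then $c_k$ has odds $\bar o_k=2o_k+o_k^2$. Embed the spaces $L^2(z_k)$ isometrically, with the constant function $1$ mapped to $v_0$ and with the mean-zero parts mutually orthogonal.

Let $u,u'$ be the normalized centred indicators of $c_k$ and $a_{k+1}$, and let $\vartheta=\pi/10$. Give $b_j$ the odds $\bar o_k\cos^{2j}\vartheta$ and the normalized centred direction $u\cos j\vartheta+u'\sin j\vartheta$. Treat the second chain in the same way, and set

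$$o_{k+1}=\bar o_k\cos^{10}\vartheta\ge1.2\,o_k.$$

Two events with odds $o\ge o'$ are nested exactly when their correlation is $\sqrt{o'/o}$. So consecutive bits in each chain have a valid, clash-free joint distribution. At the ends, $b_1$ depends on $z_k$ only through $c_k$, and $b_4$ depends on $z_{k+1}$ only through $a_{k+1}$. Hence the solution is feasible, with value

$$1-\Pr(c_L=1)+M\Pr(c_0=1).$$

Letting $o_0\to0$ shows that SDP$(M)$ is not exact when $M<1.2^L$. Since $N=O(L)$, a ceiling valid for all libraries with BWC needs $\Omega(N)$ bits.

## 7 Conclusion

We showed that the basic SDP relaxation and the cycle relaxation are exact for precisely the libraries of bounded width, and that a ceiling of polynomial bit length preserves this exactness. When self energies are unrestricted, and unless P = NP, the facially reduced program of [4] with this ceiling is exact for every finite library of pair tables that can be solved in polynomial time.

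These are worst-case guarantees. We do not claim that tables computed from a physical force field satisfy BWC, and $M_0$ is far larger than the ceiling $10^5$ used in [4]. We leave open whether a ceiling of polynomial *magnitude* suffices in Corollary 2.2.
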